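# Testing for an increase of the residual variance: minimax rates under an arbitrary design

Claude

*Autonomous unpublished manuscript*

**Abstract**

Removing $q$ of $d=p+q$ covariates increases the residual variance by some amount $\Delta$. We determine, up to constant factors, the smallest $\epsilon$ for which $\Delta\le\delta$ can be tested against $\Delta\ge\delta+\epsilon$ from $n$ i.i.d. observations. The result holds for all fixed $p,q\geq 1$, uniformly for $\delta$ between zero and a constant. We assume that the response is bounded, that the covariates lie in the unit cube, and that the full and reduced regression functions lie in known Hölder balls of the same order $s>0$. The covariate distribution is unknown and otherwise arbitrary. For $\delta=0$ the rate is

$$n^{-\frac{4s}{4s+d}}+n^{-\frac{3s}{2s+d}}+(n\ln n)^{-\frac{2s(p+2s)}{p(d+2s)}},$$

with phase transitions at $d=4s$ and $p=4s$. The optimal test combines the iterates of a stochastic gradient regression estimate with Chebyshev weights.

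**Key words:** regression functional, variable importance, significance testing, minimax rate, dimension reduction.

## 1 Introduction

This paper determines how small a loss of predictive power can be detected when covariates are removed from a nonparametric regression and their distribution is unknown. We construct an estimate of the loss and bound its mean and variance. We then show that the resulting test is optimal, up to constants, in the Hölder model described next.

Let $X=(Z,W)$ take values in $[0,1]^p\times[0,1]^q$, where $p,q\ge1$ and $d=p+q$. Let $\mu$ be the distribution of $X$, and let $|Y|\le1$. Write

$$m(x)=\mathbb E[Y\mid X=x],\qquad \widetilde m(z)=\mathbb E[Y\mid Z=z].$$

Dropping $W$ increases the residual variance by

$$\Delta=\mathbb E(Y-\widetilde m(Z))^2-\mathbb E(Y-m(X))^2=\mathbb E\,(m(X)-\widetilde m(Z))^2 .$$

Fix $s,L>0$ and put $\ell=\lceil s\rceil-1$. A function on a unit cube belongs to $\mathcal H(L)$ if its partial derivatives of order at most $\ell$ are bounded by $L$, and those of order $\ell$ are $(s-\ell)$-Hölder with constant $L$. Let $\mathcal P$ be the class of all distributions of $(X,Y)$ for which both $m$ and $\widetilde m$ have versions in $\mathcal H(L)$.

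For a tolerance $\delta\ge0$, let $\epsilon_n^*(\delta)$ be the infimum of those $\epsilon>0$ for which some test based on $n$ i.i.d. observations satisfies

$$\sup_{\mathcal P:\ \Delta\le\delta}\mathbb P\{\text{reject}\}+\sup_{\mathcal P:\ \Delta\ge\delta+\epsilon}\mathbb P\{\text{accept}\}\le\frac13 .$$

Our starting point is the work of Devroye, Györfi, Lugosi and Walk [8], who test $\Delta=0$ by comparing two nearest neighbor estimates. For Lipschitz regression functions, their threshold is slightly above $n^{-1/2}+n^{-2/d}$ if $X$ has a Lipschitz density bounded away from zero. Without this condition it is slightly above $n^{-1/2}+n^{-1/d}$. They prove consistency and remark that some dependence on the dimension cannot be avoided. This leaves open what the dependence is, and how much is really lost without conditions on the density. Györfi, Linder and Walk [10] prove consistency of related tests under milder assumptions.

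Without any restrictions, the hypothesis $\Delta=0$ admits no nontrivial test (Shah and Peters [16]). Williamson et al. [18], [19] estimate $\Delta$ at rate $n^{-1/2}$ when accurate regression estimates are available. Minimax theory for a known design is developed by Ingster and Sapatinas [11] and by Comminges and Dalalyan [7]. The closest result is due to Lundborg, Kim, Shah and Samworth [12]. They obtain the optimal rate $n^{-4s/(4s+d)}$ for $\delta=0$, assuming sufficient smoothness and a regular design density. Neykov, Balakrishnan and Wasserman [14] treat the related problem of conditional independence. Aronow and Lopatto [1] and Dobriban et al. [9] study the estimation of a constant conditional variance under rough design densities.

We find the order of $\epsilon_n^*(\delta)$ over $\mathcal P$, including its logarithmic factors, for all $s,p,q$ and all $\delta$ up to a constant. The classical rate survives without any condition on the design exactly when $d\le4s$. Beyond that there are two further regimes. In the last one, the difficulty of removing $\widetilde m$ and the difficulty of detecting $m-\widetilde m$ multiply.

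Several ingredients come from earlier work.

- The statistic has the product form of [8] and [12], with the repeated sample splitting of Newey and Robins [13].
- Its analysis uses the energy inequality of Cesa-Bianchi, Long and Warmuth [5] and iterate averaging as in Bach and Moulines [3]. See Bach [2] for extrapolation of iterates.
- Gaining a factor $\ln n$ by polynomial approximation, and proving optimality by moment matching, are ideas from the estimation of discrete distributions [15], [17], [20] and from tolerant testing [4].
- Masking light atoms by heavy ones comes from closeness testing [6].
- Signed corrections realized through a prior on the design appear in [1].

Section 2 defines the estimate and states the results. Section 3 specializes them to dimension reduction, and Section 4 contains the proofs. Throughout, $c$ and $C$ are positive constants that depend only on $s,L,p,q$, and $\asymp$ denotes equality up to such constants.

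## 2 An extrapolated estimate and its minimax optimality

We first define a regression estimate on $[0,1]^r$, where $r\in\{p,d\}$. Its parameters are a resolution $h=2^{-j_1}\le 1$ and an integer $2\le K\le n$. Put $N=nK$ and

$$B_r(h)=\Big(\sum_{j=0}^{j_1}2^{j(r/2-s)}\Big)^2,\qquad j_0=\min\big\{j_1,\lceil r^{-1}\log_2B_r(h)\rceil\big\}.$$

Thus $B_r(h)\asymp h^{2s-r}$ if $r>2s$, and $B_r(h)\le(j_1+1)^2$ otherwise.

Call the dyadic cubes of side $2^{-j_0}$ *cells*. If $n_Q$ points of a pilot sample of size $n$ fall in the cell $Q$, set

$$a_Q=(1+h^{2s}n_Q)^{-1}.$$

Let $w_{j_0}=1$, and let $w_j=2^{j(r/2-s)}B_r(h)^{-1/2}$ for $j_0<j\le j_1$. The feature vector $\Phi(x)$ has the coordinates

$$\sqrt{\frac{a_Qw_j}{2\kappa}}\;\big(2^j(x-x_D)\big)^\alpha\,\mathbb 1_{\{x\in D\}} .$$

Here $j_0\le j\le j_1$, the set $D\subset Q$ is a dyadic cube of side $2^{-j}$ with lower corner $x_D$, and $\alpha$ runs through the $\kappa$ multi-indices of order at most $\ell$. Note that $|\Phi(x)|^2\le a_Q\le1$ for $x\in Q$.

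Given points $X_1,\dots,X_n$ with labels $R_1,\dots,R_n$, start from $\beta_0=0$ and set

$$g_t(x)=\beta_t\cdot\Phi(x),\qquad \beta_t=\beta_{t-1}+\big(R_t-g_{t-1}(X_t)\big)\Phi(X_t). \tag{2.1}$$

Let $\mathsf T_j$ be the Chebyshev polynomials and let $l=\lfloor n/K\rfloor$. Define weights $c_t$ by

$$F(y)=\frac1{K^2}\sum_{i,j=1}^K\mathsf T_{|i-j|}(y),\qquad \sum_{t=0}^{n-1}c_ty^t=F(y^l)\,\frac{1+y+\dots+y^{l-1}}{l}.$$

The regression estimate is

$$\mathcal SR=\sum_{t=0}^{n-1}c_tg_t .$$

It is linear in the labels. Like the nearest neighbor rule in [8], it need not be consistent. The signed weights make its bias behave as if the sample size were $N$.

Now take five independent samples of size $n$. The first is the pilot sample for all the regressions. The second and third give two estimates $\widehat g_1,\widehat g_2$ of $\widetilde m$, obtained by regressing $Y$ on $Z$ at a resolution $b$. The fourth gives $\widehat f$, obtained by regressing $Y-\widehat g_1(Z)$ on $X$ at resolution $h$. With the fifth sample $(X_i',Y_i')$, form

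$$T_n=\frac1n\sum_{i=1}^n\widehat f(X_i')\,\big(Y_i'-\widehat g_2(Z_i')\big).$$

To state the rate, put

$$\bar\eta_n=(n\ln n)^{-2s/d},\qquad \eta_n(\delta)=\min\big\{\delta+n^{-1/2}+(n\ln n)^{-2s/p},\ \bar\eta_n\big\},$$

$$\varphi_n(x)=\Big(\frac{x}{n\ln(e\sqrt n\,x)}\Big)^{\frac{2s}{2s+d}}\qquad(x\ge n^{-1/2}),$$

and

$$\psi_n(\delta)=\begin{cases}n^{-4s/(4s+d)}+\sqrt{\delta/n}&\text{if } d\le4s,\\[2pt] \varphi_n(\eta_n(\delta))&\text{if } d>4s.\end{cases}$$

**Theorem 1.** *There are positive constants $c,C,\delta_0,n_0$, depending only on $s,L,p,q$, such that for all $n\ge n_0$ and $0\le\delta\le\delta_0$,*

$$c\,\psi_n(\delta)\le\epsilon_n^*(\delta)\le C\,\psi_n(\delta).$$

*The same holds if $\mathcal P$ is restricted to distributions under which $X$ has a density. The upper bound is attained by thresholding $T_{\lfloor n/5\rfloor}$, with parameters that depend only on $n,\delta,s,L,p,q$.*

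The upper bound rests on the following non-asymptotic result.

**Theorem 2.** *Consider any distribution in $\mathcal P$, and put $\gamma^2=b^{2s}+B_p(b)/N$. With probability at least $1-ne^{-b^{-2s}/4}-ne^{-h^{-2s}/4}$, the pilot sample is such that, conditionally on it, for every $\tau\in[0,1]$,*

$$\tau\Big(\Delta-C\Big(\gamma^2+h^{2s}+\frac{\tau B_d(h)}N\Big)\Big)\le\mathbb ET_n\le\Delta+C\gamma^2, \tag{2.2}$$

*and*

$$\operatorname{Var}(T_n)\le C\,36^{4K}\Big(\frac{\Delta+\gamma^2}{n}+\frac{\min\{n,h^{-d}\}}{n^2}+\min\Big\{\gamma^4,\frac{\gamma^2}{nh^{2s}}\Big\}\Big). \tag{2.3}$$

In high dimension, (2.2) guarantees only a small fraction $\tau$ of $\Delta$. That fraction must exceed the tolerance, the noise and the bias $\gamma^2$. These are the three summands in $\eta_n(\delta)$.

## 3 Illustration: detecting ineffective components

The components $W$ are ineffective when $\Delta=0$. Setting $\delta=0$ in Theorem 1 gives the detection boundary.

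**Corollary 1.** *Over the class $\mathcal P$,*

$$\epsilon_n^*(0)\asymp\begin{cases}n^{-4s/(4s+d)}&\text{if } d\le4s,\\ n^{-3s/(2s+d)}&\text{if } p\le4s<d,\\ (n\ln n)^{-\frac{2s(p+2s)}{p(d+2s)}}&\text{if } p>4s.\end{cases}$$

The case considered in [8] is $s=1$ and $q=1$. The table compares the optimal separation with the threshold used there for general densities.

| Dimension | $\epsilon_n^*(0)$ | Threshold in [8], up to a diverging factor |
|---|---|---|
| $d=2,3,4$ | $n^{-4/(d+4)}$ | $n^{-1/d}$ |
| $d=5$ | $n^{-3/7}$ | $n^{-1/5}$ |
| $d\ge6$ | $(n\ln n)^{-\frac{2(d+1)}{(d-1)(d+2)}}$ | $n^{-1/d}$ |

For $d\ne4$, the optimal separation is polynomially smaller even than $n^{-1/2}+n^{-2/d}$, the threshold that [8] obtains with a regular density.

At the other end of the range, $\psi_n(\delta_0)\asymp n^{-1/2}+\bar\eta_n$. The proof shows that $T_n$ estimates $\Delta$ at this rate in probability, uniformly over $\mathcal P$. No estimate has a better uniform rate, since thresholding it would contradict Theorem 1. Hence testing $\Delta=0$ is polynomially easier than estimating $\Delta$, unless $d=4s$.

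**Remark.** The test uses the values of $s$ and $L$, and its threshold is conservative. The least favorable designs have no common density bounds. Thus Theorem 1 does not determine the rate for densities bounded away from zero and infinity, although its upper bound applies to them.

## 4 Proofs

We begin with three lemmas on the regression estimate. In them, $\nu$ is the design distribution on $[0,1]^r$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L_2(\nu)$. We write $B=B_r(h)$ and $\Lambda=36^K$.

**Lemma 1.** *The weights $c_t$ sum to one. They are constant on each of $K$ consecutive blocks of length $l$ and vanish afterwards. The absolute values of the $K$ block values sum to at most $3^K/l\le\sqrt\Lambda/n$. The polynomial $\Pi(x)=\sum_tc_t(1-x)^t$ satisfies*

$$0\le\Pi(x)\le\frac1{1+cNx},\qquad 0\le x\le1 .$$

*Proof.* We have $F(1)=1$. By the Chebyshev recursion, the absolute values of the coefficients of $\mathsf T_j$ sum to at most $3^j$. This gives the claims on $c_t$.

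For $y=\cos\vartheta$ with $0\le\vartheta\le\pi$,

$$F(y)=\frac1{K^2}\sum_{i,j}\cos((i-j)\vartheta)=\frac{\sin^2(K\vartheta/2)}{K^2\sin^2(\vartheta/2)} .$$

If $K\vartheta\le\pi$, the first expression gives $1-F(y)\ge cK^2\vartheta^2$. Otherwise the denominator of the second, which equals $K^2(1-y)/2$, is at least $2$. In both cases

$$0\le F(y)\le\big(1+cK^2(1-y)\big)^{-1}.$$

Take $y=(1-x)^l$. Then $1-y\ge\frac12\min\{1,lx\}$, and the remaining factor of $\Pi(x)$ lies between $0$ and $\min\{1,1/(lx)\}$. Since $K^2l\ge N/2$, the bound follows. □

Call the pilot sample *good* if

$$a_Q\,n\nu(Q)\le2h^{-2s}\quad\text{for every cell }Q. \tag{4.1}$$

A cell can violate (4.1) only if $n\nu(Q)>2h^{-2s}$ and $n_Q<n\nu(Q)/2$. At most $n$ cells satisfy the first condition. By Chernoff's bound, (4.1) therefore fails with probability at most $ne^{-h^{-2s}/4}$. From now on a good pilot sample is fixed. We write $\beta_Q$ for the coordinates of a vector $\beta$ that belong to the cell $Q$.

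**Lemma 2.** *For every $g\in\mathcal H(2L)$ there is a vector $\beta$ with*

$$\sup_x|g(x)-\beta\cdot\Phi(x)|\le Ch^s,\qquad \max_Q a_Q|\beta_Q|^2\le C,\qquad|\beta|^2\le C(B+nh^{2s}).$$

*Proof.* Let $g^{(j)}$ be the piecewise Taylor polynomial of $g$ of degree $\ell$ on the dyadic cubes of side $2^{-j}$. Then $|g-g^{(j)}|\le C2^{-js}$. Let $\beta$ represent

$$g^{(j_1)}=g^{(j_0)}+\sum_{j_0<j\le j_1}\big(g^{(j)}-g^{(j-1)}\big)$$

level by level. In the rescaled monomials, the first term has bounded coefficients and the $j$-th difference has coefficients at most $C2^{-js}$. Hence

$$a_Q|\beta_Q|^2\le C+C\sum_{j_0<j\le j_1}\frac{2^{(j-j_0)r}2^{-2js}}{w_j}.$$

The sum is either empty or at most $2^{-j_0r}B\le1$. Finally, $\sum_Q1/a_Q=2^{j_0r}+nh^{2s}\le 2^rB+nh^{2s}$. □

For a function $e$, write $\mathcal Se$ for the estimate computed from the labels $e(X_t)$. Call a random function $\zeta$ *$v$-white* if it has mean zero and

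$$\mathbb E\zeta(x)^2\le v\ \text{ for all }x,\qquad \mathbb E\langle\zeta,u\rangle^2\le\frac vn\|u\|^2\ \text{ for all }u\in L_2(\nu).$$

**Lemma 3.** *There is a self-adjoint operator $A$ on $L_2(\nu)$, with $0\le A\le I$ and $\operatorname{tr}A\le C\Lambda\min\{n,h^{-r}\}$, such that the following hold for all $g\in\mathcal H(2L)$ and $u,\theta\in L_2(\nu)$.*

*(a) If the pairs $(X_t,R_t)$ are i.i.d. with regression function $\theta$, then $\mathbb E\,\mathcal SR=A\theta$. Moreover, for $\tau\in[0,1]$,*

$$\langle\theta,A\theta\rangle\ge\tau\big(\|\theta\|^2-2\|\theta-g\|^2-Ch^{2s}-C\tau B/N\big).$$

*(b) If the pairs are i.i.d. with regression function $g$ and conditional variance at most one, then*

$$\sup_x\mathbb E(\mathcal SR)(x)^2\le C\Lambda,\qquad\operatorname{Var}\langle\mathcal SR,u\rangle\le\frac{C\Lambda}n\langle u,Au\rangle .$$

*(c) For every bounded function $e$, we have $\mathbb E\|\mathcal Se\|^2\le\Lambda\|e\|^2$ and*

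$$\operatorname{Var}\langle\mathcal Se,g\rangle\le\frac{C\Lambda}n\|e\|^2,\qquad\operatorname{Var}\langle\mathcal Se,e\rangle\le\frac{C\Lambda}{nh^{2s}}\|e\|_\infty^2\|e\|^2 .$$

*(d) If $\zeta$ is $v$-white and independent of $X_1,\dots,X_n$, then*

$$\mathbb E\langle\mathcal S\zeta,u\rangle^2\le\frac{C\Lambda v}n\langle u,Au\rangle .$$

*Proof of (a).* Let $\Sigma$ be the integral operator with kernel $\Phi(x)\cdot\Phi(x')$. It is positive semidefinite, with trace at most one and rank at most $Ch^{-r}$. By (2.1), the conditional mean of $g_t$ given the past is $(I-\Sigma)g_{t-1}+\Sigma\theta$. Thus

$$\mathbb Eg_t=\theta-(I-\Sigma)^t\theta,$$

and we take $A=I-\Pi(\Sigma)$. The bounds on $A$ and its trace follow from Lemma 1 and $1-\Pi(x)\le3^Knx$.

Lemma 1 and the formula for the minimum in ridge regression give

$$\langle\theta,(I-A)\theta\rangle\le\langle\theta,(I+cN\Sigma)^{-1}\theta\rangle=\min_{\beta'}\Big(\|\theta-\beta'\cdot\Phi\|^2+\frac{|\beta'|^2}{cN}\Big).$$

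Insert $\beta'=\tau\beta$, with $\beta$ from Lemma 2. By convexity,

$$\|\theta-\tau\beta\cdot\Phi\|^2\le(1-\tau)\|\theta\|^2+\tau\big(2\|\theta-g\|^2+Ch^{2s}\big),$$

and (a) follows.

*Proof of (b).* We derive two general inequalities. Fix any vector $\beta$, and put

$$y_i=R_i-\beta\cdot\Phi(X_i),\qquad d_i=g_{i-1}(X_i)-\beta\cdot\Phi(X_i).$$

Step $i$ of (2.1) changes only the coordinates of the cell containing $X_i$. It increases the squared distance to $\beta$ by at most $2d_i(y_i-d_i)+(y_i-d_i)^2=y_i^2-d_i^2$. Therefore

$$|(\beta_t-\beta)_Q|^2+\sum_{i\le t:\,X_i\in Q}d_i^2\le|\beta_Q|^2+\sum_{i\le t:\,X_i\in Q}y_i^2 . \tag{4.2}$$

Next, put $u_i=\sum_{t\ge i}c_t\Sigma(I-\Sigma)^{t-i}u$. For any i.i.d. pairs, unrolling (2.1) shows that $\langle\mathcal SR-\mathbb E\mathcal SR,u\rangle$ is the sum of the variables $(R_i-g_{i-1}(X_i))u_i(X_i)$, each centered given the past. Hence

$$\operatorname{Var}\langle\mathcal SR,u\rangle\le\sum_{i}\mathbb E\big[(R_i-g_{i-1}(X_i))^2u_i(X_i)^2\big]. \tag{4.3}$$

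Lemma 1 gives

$$\Big|\sum_{t\ge i}c_tx(1-x)^{t-i}\Big|^2\le\frac{\Lambda}{n^2}\min\{1,nx\}^2\le\frac{C\Lambda}{n^2}\big(1-\Pi(x)\big).$$

So $\|u_i\|^2\le C\Lambda n^{-2}\langle u,Au\rangle$. Since $g_{i-1}$ is independent of $X_i$,

$$\operatorname{Var}\langle\mathcal SR,u\rangle\le\frac{C\Lambda}n\langle u,Au\rangle\Big(\sup_x\mathbb E[R_1^2\mid X_1=x]+\sup_{t,x}\mathbb Eg_t(x)^2\Big). \tag{4.4}$$

Both claims in (b) now follow once we show that $\mathbb Eg_t(x)^2\le C$. By linearity, the labels $g(X_t)$ and the noise can be treated separately.

For the labels $g(X_t)$, use (4.2) with $\beta$ from Lemma 2. For $x\in Q$, (4.1) yields

$$\mathbb Eg_t(x)^2\le C+2a_Q\big(|\beta_Q|^2+Cn\nu(Q)h^{2s}\big)\le C. \tag{4.5}$$

For the noise, induction gives $\mathbb E\beta_t\beta_t^\top\preceq I$, because $(I-\Phi\Phi^\top)^2+\Phi\Phi^\top\preceq I$ whenever $|\Phi|\le1$. Thus $\mathbb Eg_t(x)^2\le1$ in that case.

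*Proof of (c).* For the labels $e(X_t)$, inequality (4.2) with $\beta=0$, together with (4.1), gives

$$\sum_{t=0}^{n-1}\mathbb E\|g_t\|^2\le n\|e\|^2,\qquad\mathbb Eg_t(x)^2\le2h^{-2s}\|e\|_\infty^2 .$$

The first inequality and Cauchy–Schwarz bound $\mathbb E\|\mathcal Se\|^2$. The second and (4.4) bound $\operatorname{Var}\langle\mathcal Se,e\rangle$.

For the remaining claim, take $u=g$ in (4.3). By (4.5), the functions $\bar g_k=g-(I-\Sigma)^kg$ are bounded by $C$ for $k\le n$. The sum

$$u_i=\sum_{t\ge i}c_t(\bar g_{t-i+1}-\bar g_{t-i})$$

telescopes on each block of Lemma 1, so $\|u_i\|_\infty\le C\sqrt\Lambda/n$. Also $\sum_i\mathbb E(e(X_i)-g_{i-1}(X_i))^2\le4n\|e\|^2$. Substituting these bounds in (4.3) proves the claim.

*Proof of (d).* By (2.1), for arbitrary labels,

$$\langle\mathcal SR,u\rangle=\sum_i\omega_i(X_i)R_i,$$

where the function $\omega_i$ is determined by $u$ and $X_{i+1},\dots,X_n$. Applying (b) to independent random signs gives

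$$V:=\sum_i\mathbb E\|\omega_i\|^2\le\frac{C\Lambda}n\langle u,Au\rangle .$$

Now write

$$\langle\mathcal S\zeta,u\rangle=\sum_i\big(\omega_i(X_i)\zeta(X_i)-\langle\omega_i,\zeta\rangle\big)+\Big\langle\sum_i\omega_i,\zeta\Big\rangle .$$

Given $\zeta$, the first sum is a martingale in reversed time, so its second moment is at most $vV$. The second term has second moment at most $\frac vn\mathbb E\|\sum_i\omega_i\|^2\le vV$. □

### Proof of Theorem 2

Fix a pilot sample that is good for both feature maps. Put

$$f=m-\widetilde m,\qquad e=\widetilde m-\mathbb E\widehat g_1,\qquad\theta=f+e,\qquad\zeta_k=\widehat g_k-\mathbb E\widehat g_k .$$

Let $A'$ be the operator of Lemma 3 for the regression on $Z$. Part (a), with $\tau=1$ and both functions equal to $\widetilde m$, gives

$$\|e\|^2\le\langle\widetilde m,(I-A')\widetilde m\rangle\le C\gamma^2 .$$

By part (b), $\|e\|_\infty^2\le C\Lambda$, and $\zeta_1,\zeta_2$ are $C\Lambda$-white. They remain so in $L_2(\mu)$, because conditioning on $Z$ is a contraction.

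From here on, $\mathcal S$ and $A$ refer to the regression on $X$. We have $\mathbb E[T_n\mid\widehat f\,]=\langle\widehat f,\theta\rangle$ and $\mathbb E\widehat f=A\theta$. Hence

$$\mathbb ET_n=\langle\theta,A\theta\rangle .$$

The function $f$ is orthogonal to all functions of $Z$, so $\|\theta\|^2=\Delta+\|e\|^2$. Now (2.2) follows from $A\le I$ and Lemma 3(a) with $g=f$.

For the variance, let $\xi=Y-m(X)$ and write

$$\widehat f=\mathcal S\theta+U,\qquad U=\mathcal S\xi-\mathcal S\zeta_1 .$$

By parts (b) and (d), $\mathbb E\langle U,u\rangle^2\le C\Lambda^2\langle u,Au\rangle/n$. Summing over an orthonormal basis and using part (c), we obtain

$$\mathbb E\|\widehat f\|^2\le C\Lambda^3\Big(\|\theta\|^2+\frac{\min\{n,h^{-d}\}}n\Big).$$

Further,

$$\operatorname{Var}(T_n\mid\widehat f\,)\le\frac1n\mathbb E\big[\widehat f(X)^2(Y-\widehat g_2(Z))^2\mid\widehat f\,\big]+\mathbb E\big[\langle\widehat f,\zeta_2\rangle^2\mid\widehat f\,\big]\le\frac{C\Lambda}n\|\widehat f\|^2 .$$

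It remains to bound the variance of

$$\langle\widehat f,\theta\rangle=\langle U,\theta\rangle+\langle\mathcal Sf,\theta\rangle+\langle\mathcal Se,f\rangle+\langle\mathcal Se,e\rangle .$$

By Lemma 3, each of the first three terms has variance at most $C\Lambda^2(\Delta+\gamma^2)/n$. By part (c), the variance of the last is at most $\Lambda\|e\|^4$, and also at most $C\Lambda^2\gamma^2/(nh^{2s})$. This proves (2.3). □

### Proof of Theorem 1: the upper bound

Since $\psi_{\lfloor n/5\rfloor}(\delta)\asymp\psi_n(\delta)$, we may use $5n$ observations. Write $\psi=\psi_n(\delta)$. In both cases below $b,h\le n^{-c}$, so the pilot sample is good with probability tending to one, uniformly over $\mathcal P$ and $\delta$. We condition on a good pilot sample.

*The case $d\le4s$.* Take $K=2$ and $b=h\asymp n^{-2/(4s+d)}$. Then $h^{-d}\le Cn$, and $B_r(h)/n\le Ch^{2s}$ for $r\in\{p,d\}$. Theorem 2 gives

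$$\mathbb E(T_n-\Delta)^2\le C\big(h^{4s}+\Delta/n\big).$$

Reject when $T_n>\delta+C_1\psi$. By Chebyshev's inequality, the error probability is at most $C/C_1^2$ when $\Delta\le\delta$. When $\Delta=\delta+x$ with $x\ge2C_1\psi$, it is at most $C(\psi^2+x/n)/x^2$. As $\psi\ge1/n$, both are small for large $C_1$.

*The case $d>4s$.* Write $\eta=\eta_n(\delta)$. For large $n$, the definitions give

$$n^{-1/2}\le\eta\le\psi\le C\bar\eta_n .$$

Choose

$$K=2+\big\lfloor\tfrac18\ln(\sqrt n\,\eta)\big\rfloor,\qquad b^{2s}\asymp\eta,\qquad h^{2s}\asymp\psi .$$

We claim that $b^{-p}\le CN$. For $p\le4s$ this follows from $\eta\ge n^{-1/2}$. For $p>4s$ it follows from $\eta\ge(n\ln n)^{-2s/p}$, which also forces $K\asymp\ln n$. Consequently $\gamma^2\le C\eta$.

Since $36^2<e^8$, inequality (2.3) gives

$$\operatorname{Var}(T_n)\le Ce^{16K}/n\le C\eta^2 .$$

Also $Nh^{2s+d}\asymp\eta$, so $B_d(h)/N\asymp\psi^2/\eta$. Thus (2.2) becomes

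$$\tau\big(\Delta-C\psi-C\tau\psi^2/\eta\big)\le\mathbb ET_n\le\Delta+C\eta .$$

Reject when $T_n>\delta+C_1\eta$. For large $C_1$, the error probability is small when $\Delta\le\delta$. Now suppose that $\Delta\ge\delta+C_2\psi$.

- If $\delta\le\eta$, take $\tau=\eta/\psi$. Then $\mathbb ET_n\ge(C_2-C)\eta$.
- If $\delta>\eta$, then $\eta=\bar\eta_n\asymp\psi$. Taking $\tau=1$ gives $\mathbb ET_n\ge\delta+(C_2-C)\psi$.

In both cases Chebyshev's inequality completes the proof for large $C_2$. □

### Proof of Theorem 1: the lower bound

All labels are now $\pm1$. Fix a smooth function that equals one on $[-1,1]^r$ and vanishes outside $[-2,2]^r$. A *bump of width $t\le1$* is a translate of its dilation by $t$. A sum of disjointly supported bumps with widths $t_i$ and heights at most $ct_i^s$ in absolute value belongs to $\mathcal H(L/4)$, provided that $c$ is small.

Let $P_a$ be the distribution under which $X$ is uniform on two fixed interior points $(z^*,w^\pm)$ and $m(z^*,w^\pm)=\pm a$. Here $m$ consists of two bumps supported in $\{z^{(1)}>2/3\}$. Then $\widetilde m=0$ and $\Delta=a^2$. There is a constant $a_0\le1/2$ such that $m\in\mathcal H(L/2)$ for $0\le a\le a_0$. We set $\delta_0=a_0^2/2$.

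A *configuration* consists of a finite measure $\Gamma$ and functions $m,\widetilde m\in\mathcal H(L/2)$, bounded by one, with the following properties:

- $\Gamma$ is supported in the interior of the cube, within $\{z^{(1)}<1/3\}$.
- $\widetilde m(z)$ is the $\Gamma$-conditional mean of $m$ given $z$.
- Both functions vanish on $\{z^{(1)}\ge1/3\}$ and are locally constant near the support of $\Gamma$.

Its *data* are a Poisson process of intensity $\Gamma$ with independent labels of mean $m$. Write $|\Gamma|$ for the total mass and $\mathcal D=\int(m-\widetilde m)^2d\Gamma$.

**Lemma 4.** *Let $C_0>0$ and $c_*=1/(16+160C_0)$. Suppose that two priors on configurations, numbered 0 and 1, satisfy the following conditions.*

1. *The two laws of the data are at total variation distance at most $1/10$.*
2. *$\mathbb E_1|\Gamma|\le C_0n$ and $\mathbb P_1\{\mathcal D\ge n\rho^2/4\}\ge0.95$.*
3. *$\mathbb E_0\mathcal D\le n\delta_1$, where $10\delta_1\le\min\{\delta,c_*\rho^2\}$ and $\delta\le\delta_0$.*

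*Then $\epsilon_n^*(\delta)\ge c_*\rho^2/2$ for large $n$, even if $X$ is required to have a density.*

*Proof.* Add to $\Gamma$ an interior atom of mass $2n$ with $z^{(1)}=1/2$, and normalize. The added observations carry no information. By Markov's inequality, the resulting distribution has $\Delta\le10\delta_1$ with probability at least $0.95$ under prior 0. It has $\Delta\ge2c_*\rho^2$ with probability at least $0.9$ under prior 1. With probability $1-o(1)$ the process has at least $n$ points, and then it supplies an i.i.d. sample of size $n$.

Replace each observation, with probability $1/2$, by a draw from $P_a$, where $a^2=2\delta-10\delta_1$. This changes $\Delta$ to $(\Delta+a^2)/2$. The two bounds become $\Delta\le\delta$ and $\Delta\ge\delta+c_*\rho^2/2$. A test of these hypotheses with total error at most $1/3$ would distinguish the priors with total error at most $1/3+0.15+o(1)$. This contradicts the first condition.

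To obtain densities, add independent uniform noise on $[-\iota,\iota]^d$ to the covariates. This cannot increase the total variation distance. By local constancy, it leaves $m$, $\widetilde m$ and $\Delta$ unchanged with prior probability tending to one as $\iota\downarrow0$. □

The next lemma lets us imitate very small Poisson intensities by larger ones.

**Lemma 5.** *Let $K\ge1$, $u_0=e^{-7}/(2K)$, and $u_j=2j^2u_0$ for $1\le j\le K$. For each $\lambda\in[0,u_0]$ there are real numbers $\alpha_0,\dots,\alpha_K$ with $\sum_j|\alpha_j|\le10$ such that*

$$\Big\|G(\lambda)-\sum_{j=0}^K\alpha_jG(u_j)\Big\|\le e^{-K}$$

*for every entire Banach-space-valued function $G$ satisfying $\|G(u)\|\le e^{3|u|}$.*

*Proof.* Take the Lagrange interpolation weights. For $\lambda\in[0,u_0]$, their absolute values are largest at $\lambda=0$. There

$$|\alpha_0|=\prod_{i=1}^K\Big(1-\frac1{2i^2}\Big)^{-1}<6,\qquad|\alpha_j|=\frac1{2j^2-1}\cdot\frac{2\,K!^2}{(K-j)!\,(K+j)!}\le\frac2{j^2}.$$

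All nodes lie in $[0,e^{-7}K]$. On this interval, Cauchy's estimate with radius $K$ bounds $\|G^{(K+1)}\|/(K+1)!$ by $e^{6K}K^{-K-1}$. The interpolation remainder is therefore at most $e^{6K}K^{-K-1}(e^{-7}K)^{K+1}\le e^{-K}$. □

**Step 1: the case $d\le4s$.** For $a=\sqrt\delta$ and small $c$, the $n$-fold products of $P_a$ and $P_{a+c/\sqrt n}$ have small Kullback–Leibler divergence. Hence $\epsilon_n^*(\delta)\ge2c\sqrt{\delta/n}$. Densities are obtained as in Lemma 4.

For the other term, take $2M$ points of a grid with spacing of order $M^{-1/d}$. Group them into $M$ *sites*, each a pair $x^+,x^-$ with the same $z$-coordinate. Put

$$\rho=c_0M^{-s/d},\qquad\lambda=n/M,$$

where $c_0$ is a small fixed constant. A site of intensity $u$ has mass $u/2$ at each of its points. It is *silent* if $m(x^\pm)=0$. It is *active* if $m(x^\pm)=\pm\sigma\rho$ for an independent random sign $\sigma$. Every such choice is realized by bumps and has $\widetilde m=0$.

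Reverse the labels observed at $x^-$. The informative data at a site are then a count $k$ and a vector $y\in\{\pm1\}^k$. The active law minus the silent law is

$$G_u(k,y)=e^{-u}\frac{u^k}{k!}\,2^{-k}\sum_{\substack{S\subset\{1,\dots,k\}\\|S|\ge2\text{ even}}}\rho^{|S|}\prod_{i\in S}y_i . \tag{4.6}$$

Give every site intensity $\lambda$. Make all sites silent under prior 0 and active under prior 1. By (4.6), the $\chi^2$-divergence at one site is $\cosh(\lambda\rho^2)-1$. The total divergence is thus at most $\exp(n^2\rho^4/(2M))-1$. This is small for a suitable $M\asymp n^{2d/(4s+d)}$. Lemma 4 gives $\epsilon_n^*(\delta)\ge cn^{-4s/(4s+d)}$.

For the rest of the proof, let $d>4s$. The function $\varphi_n$ is increasing and satisfies $\varphi_n(3x)\le3\varphi_n(x)$. It therefore suffices to prove $\epsilon_n^*(\delta)\ge c\varphi_n(x)$ for each of

$$x=n^{-1/2},\qquad x=\min\{\delta,\bar\eta_n\},\qquad x=(n\ln n)^{-2s/p} \tag{4.7}$$

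that is at least $n^{-1/2}$.

**Step 2: the first two values in (4.7).** We use the same sites. A silent site with a standard exponential random intensity has the law $P_*(k,y)=2^{-2k-1}$. Put $\|G\|_*^2=\sum_{k,y}|G(k,y)|^2/P_*(k,y)$.

The sum over $S$ in (4.6) vanishes for $k<2$. Its mean square over $y$ is at most $2^k\rho^4$. Hence, for complex $u$,

$$\|G_u/u^2\|_*\le\sqrt2\,\rho^2e^{|u|}\sum_{k\ge2}\frac{2^k|u|^{k-2}}{k!}\le3\rho^2e^{3|u|}. \tag{4.8}$$

Let $x=\min\{\delta,\bar\eta_n\}\ge n^{-1/2}$ and $K=\lceil\ln(e\sqrt n\,x)\rceil$. Let $M$ be the smallest integer with $K\lambda\rho^2\le c_1x$, where $c_1$ is a small constant. Then $\rho^2\asymp\varphi_n(x)$. Since $K\le\ln n$ for large $n$,

$$c_0^2(\lambda K)^{1+2s/d}\le c_1x(nK)^{2s/d}\le c_1 .$$

So $\lambda K$ is as small as we wish. Lemma 5 and (4.8) give

$$G_\lambda=\sum_j\pi_jG_{u_j}+E,\qquad\pi_j=\frac{\alpha_j\lambda^2}{u_j^2},\qquad\|E\|_*\le3\lambda^2\rho^2e^{-K}.$$

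Here $\sum_j|\pi_j|\le C(\lambda K)^2$ and $\sum_j|\pi_j|u_j\le C\lambda^2K$.

Choose the types of the sites independently according to the following table. With the remaining probability a site has intensity zero.

| Probability | Intensity | Prior 0 | Prior 1 |
|---|---|---|---|
| $1/2$ | $\lambda$ | silent | active |
| $\pi_j/2$, for $\pi_j>0$ | $u_j$ | active | silent |
| $-\pi_j/2$, for $\pi_j<0$ | $u_j$ | silent | active |
| $\lambda/4$ | standard exponential | silent | silent |

The two laws at a site differ by $E/2$, and both dominate $\lambda P_*/4$. Their $\chi^2$-divergence is therefore at most $\|E\|_*^2/\lambda$. Moreover,

$$M\|E\|_*^2/\lambda\le9n\lambda^2\rho^4e^{-2K}\le9c_1^2 .$$

This gives the first condition of Lemma 4. The second holds with $C_0=1$, since at least $M/4$ sites have the first type with probability tending to one. The third holds with $\delta_1=C\lambda K\rho^2$ when $c_1$ is small. Thus $\epsilon_n^*(\delta)\ge c\varphi_n(x)$.

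For $x=n^{-1/2}$, omit the two middle rows of the table and take the smallest $M$ with $\lambda\rho^2\le c_1n^{-1/2}$. Then $\rho^2\asymp\varphi_n(n^{-1/2})$, and $\lambda\to0$ because $d>4s$. Now $E=G_\lambda$, and (4.8) gives $M\|E\|_*^2/\lambda\le Cc_1^2$. Lemma 4 applies with $\delta_1=0$.

**Step 3: the third value in (4.7).** This is needed only for $p>4s$. We imitate a dependence on $W$ by a much smaller function of $Z$ alone.

*The blocks.* Put $K=\lceil3\ln n\rceil$ and define $b,h$ by

$$b^p=\frac{c_2}{nK},\qquad h^{d+2s}=b^{p+2s},$$

where $c_2$ is a small constant. In the $z$-space, take $\asymp h^{-p}$ cubes of side $h$, centered on a grid of spacing $5h$. Inside each, place $\asymp(h/b)^p$ cubes of side $b$ at mutual sup-norm distance at least $b$. Call these smaller cubes *blocks*. Their total number is $M\asymp b^{-p}$. With $\lambda=n/M$, we have $\lambda K\le Cc_2$.

In the $w$-space, take a grid of spacing $5h$. Assign to each block $J$ pairs of grid points $w_j^\pm$, so that blocks in the same cube of side $h$ use different points. This is possible with

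$$J\asymp h^{-q}(b/h)^p=(h/b)^{2s}\to\infty .$$

Choose $\gamma=cb^s$ and $\rho=c'h^s$, with $c$ and $c'$ small and $\rho^2\le J\gamma^2$. Each block will have one of two types.

- A *signal block* has total intensity $\lambda$, spread uniformly over the block times its $2J$ points. On it, $m(z,w_j^\pm)=\pm\sigma_j\rho$, with independent random signs $\sigma_j$. Denote this function by $f_\sigma$.
- A *decoy block* has masses $t_1,\dots,t_k\ge0$ at points $x_i=(z_i,w_i)$ of the same set, with distinct $z_i$. On it, $m(x_i)=v_ia_i$, where $v_i\in\{\pm1\}$ and

$$a_i=\gamma R_i^s,\qquad R_i=\min_{j\ne i}\|z_i-z_j\|_\infty/b\le1 .$$

If $k=1$, we set $R_1=1$.

Any choice of types gives a configuration with $m=f+g$ and $\widetilde m=g$. The function $f$ uses bumps of width $h$ to realize the signal values, and it vanishes at all decoy points. The function $g$ depends only on $z$. It uses bumps of width $bR_i/5$ at the points $z_i$, and it vanishes on signal blocks. If all blocks are decoys, then $\mathcal D=0$.

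*A signal block is nearly a signed mixture of decoys.* Write $[u]$ for the unit mass at $u$. The function $G(u)=(\mathrm{Poisson}(u)-[0])/u$ is entire with values in $\ell_1$. It satisfies $\|G(u)\|_1\le2e^{2|u|}$ and $G(0)=[1]-[0]$. Apply Lemma 5 at the point zero and put

$$\pi=[0]+\sum_j\frac{\alpha_j}{u_j}\big([u_j]-[0]\big).$$

This signed measure has total mass one, and

$$\|\pi\|_1\le CK,\qquad\int t\,d|\pi|(t)\le10,\qquad\Big\|\int\mathrm{Poisson}(t)\,d\pi(t)-[1]\Big\|_1\le2e^{-K}. \tag{4.9}$$

Define a signed measure $\Xi$ on decoy blocks as follows. Let $k$ be Poisson with mean $\lambda$. Let $x_1,\dots,x_k$ be independent and uniform on the block times its $2J$ points, and let $v_1,\dots,v_k$ be independent random signs. Weight this distribution by

$$H(x,v)=\mathbb E_\sigma\prod_{i=1}^k\Big(1+\frac{v_if_\sigma(x_i)}{a_i}\Big),$$

and give $(t_1,\dots,t_k)$ the signed distribution $\pi^{\otimes k}$. The total mass of $\Xi$ is one.

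For $y=\pm1$,

$$\mathbb E_{v_i}\Big[\Big(1+\frac{v_if_\sigma(x_i)}{a_i}\Big)\frac{1+v_ia_iy}2\Big]=\frac{1+f_\sigma(x_i)y}2 .$$

So if each atom produced exactly one observation, the $\Xi$-mixture would have exactly the data law of a signal block. By (4.9), for fixed $(k,x,v)$ the actual Poisson counts change this law, in variation norm, by at most

$$(1+2e^{-K})^k-1\le2^{k+1}e^{-K}. \tag{4.10}$$

*The signed mixture has bounded variation.* We claim that

$$\mathbb E\big[|H|\mid k\big]\le C^kk!\,. \tag{4.11}$$

Expand $H$ over subsets $S\subset\{1,\dots,k\}$. The term of $S$ vanishes unless each pair $w_j^\pm$ occurs an even number of times among the points indexed by $S$. For $|S|=2i$, a union bound over perfect matchings shows that this has probability at most $(k/J)^i$, independently of the $z$-coordinates. Since $\rho^2\le J\gamma^2$ and all $R_i\le1$,

$$\mathbb E\big[|H|\mid k\big]\le2^kk^{k/2}\,\mathbb E\prod_{i=1}^kR_i^{-s}.$$

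The undirected nearest neighbor graph of $z_1,\dots,z_k$ is almost surely a forest. There are at most $k^k$ possible graphs, and each edge determines at most two of the $R_i$. Summing over these forests $\mathcal F$,

$$\mathbb E\prod_iR_i^{-2s}\le\sum_{\mathcal F}\mathbb E\prod_{\{i,j\}\in\mathcal F}\Big(\frac{\|z_i-z_j\|_\infty}b\Big)^{-4s}\le k^kC^k .$$

The last inequality follows by integrating out one leaf at a time. Each integral is bounded because $4s<p$. Cauchy–Schwarz and $k^k\le e^kk!$ now give (4.11).

For small $c_2$, (4.9) and (4.11) imply

$$\|\Xi\|_1\le\sum_{k\ge0}(C\lambda K)^k\le2,\qquad\int\sum_it_i\,d|\Xi|\le C\lambda\sum_{k\ge1}k(C\lambda K)^{k-1}\le C\lambda .$$

By (4.10) and (4.11), the data law of the $\Xi$-mixture is within $Ce^{-K}$ of that of a signal block.

*The priors.* Let $\Xi=\Xi_+-\Xi_-$ be the Jordan decomposition, and put $\Theta=\|\Xi_+\|_1=1+\|\Xi_-\|_1\le2$. Choose the blocks independently. Under prior 0, each block is a decoy with law $\Xi_+/\Theta$. Under prior 1, it is a signal block with probability $1/\Theta$, and the remaining probability is distributed over decoys according to $\Xi_-/\Theta$.

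The two laws of the full data are within $CMe^{-K}=o(1)$ in total variation. Under prior 0 we have $\mathcal D=0$. Under prior 1 we have $\mathbb E_1|\Gamma|\le Cn$. With probability tending to one there are at least $M/4$ signal blocks, and then $\mathcal D\ge n\rho^2/4$. Lemma 4, with $\delta_1=0$, gives

$$\epsilon_n^*(\delta)\ge c\rho^2\asymp(n\ln n)^{-\frac{2s(p+2s)}{p(d+2s)}}\asymp\varphi_n\big((n\ln n)^{-2s/p}\big).$$

This completes the proof of Theorem 1. □
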